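# Group Lasso in Robust Multitask Learning: Nearly Matching Round Bounds for Convex Lipschitz Losses in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang and Liu solve a robust multitask problem with group lasso, nuclear norm, ridge and temporal penalties by smoothing and by accelerated dual ascent. We ask how far these methods can be improved when each task has a convex Lipschitz loss, local computation is free, and the cost is the number of communication rounds. With $m$ tasks and normalized inverse accuracy $K$, smoothing spends about $K^{1/2}$ rounds on the group lasso. We show that its true cost in high dimension is $\min\{m^{1/6}K^{1/3},K^{1/2}\}$, up to logarithms. A new splitting method attains this bound in every dimension. The lower bound holds for all randomized protocols with messages of bounded length, provided that an effective dimension is polynomially large and the nuclear norm weight is not extremely large. Its hard instances use $\ell_\infty$ regression losses with exponentially many samples. Under the same conditions we determine the round complexity of the whole objective up to logarithms.

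## 1. Multi-task Learning with Few Rounds

Multi-task learning fits several related models at once and ties them together through penalties. The group lasso makes the tasks select common features, the nuclear norm favors a common subspace, and a quadratic penalty keeps consecutive tasks close. Non-squared losses let one regularization weight serve tasks with different noise levels [7]. Kang and Liu [9] combine these ingredients in the problem

$$\min_{\mathbf W\in\mathbb R^{d\times m}}\mathcal J(\mathbf W)=\sum_{i=1}^m\ell_i(\boldsymbol w_i)+\underbrace{\lambda\|\mathbf W\|_{2,1}+\frac\gamma2\|\mathbf W\|_F^2+\frac\zeta2\sum_{i=1}^{m-1}\|\boldsymbol w_i-\boldsymbol w_{i+1}\|^2+\rho\|\mathbf W\|_*}_{\mathcal R(\mathbf W)}.\tag{1}$$

Here $\boldsymbol w_i$ is column $i$, $\mathbf W_j$ is row $j$, and $\|\mathbf W\|_{2,1}=\sum_j\|\mathbf W_j\|$. Unmarked norms are Euclidean or Frobenius. In [9], $\ell_i(\boldsymbol w)=\|\mathbf X_i\boldsymbol w-\boldsymbol y_i\|_p$, mainly with $p=2$ but also with $p=1,\infty$. We allow any convex $G$-Lipschitz losses. For $p=2$ one can take $G=\max_i\|\mathbf X_i\|_2$.

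Throughout, $m\ge2$, $\lambda,\gamma>0$ and $\zeta,\rho\ge0$. We assume $\lambda\le G\sqrt m$, since otherwise the minimizer $\mathbf W^*$ is zero. For a target objective error $\epsilon$, define the effective dimension and the normalized inverse accuracy by

$$d_e=\min\Big\{d,\frac{mG^2}{\lambda^2}\Big\},\qquad K=\frac{\lambda^2d_e}{\gamma\epsilon}.\tag{2}$$

We count how often the tasks must exchange information, in the distributed multi-task model of Wang, Kolar and Srebro [15, 16]. Smoothing [11], dual acceleration [7, 9] and accelerated splitting [6] all lead to bounds of order $\epsilon^{-1/2}$. Arjevani and Shamir [2] proved that this order is necessary for nonsmooth strongly convex consensus problems, under a span-type restriction on the algorithm. Hanzely et al. [8] proved lower bounds for a quadratic coupling between personalized models. These results do not decide the cost of the group lasso. We show that it is smaller than the generic cost until $m$ reaches the order of $K$.

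## 2. Smoothing and Its Limit

**Definition 1 (protocol)** *Task $i$ knows $\ell_i$ and the parameters of Eq. (1), including $G$. In each round, all tasks simultaneously send $b$ bits each to a coordinator. The coordinator holds no data and may reply arbitrarily. After $k$ rounds, task $i$ outputs $\boldsymbol w_i$. Computation and shared randomness are unrestricted.*

We first recall what standard methods give. A convex $M$-Lipschitz function is within $\nu M^2/2$ of its Moreau envelope, which is $1/\nu$-smooth. Accelerated proximal gradient descent needs a number of steps proportional to the square root of the condition number, up to a logarithm [3, Chapter 10]. It also tolerates rounding its messages to logarithmically many bits per entry [13].

If the losses are smoothed and the coordinator takes the proximal steps, the number of rounds is

$$\tilde O\Big(1+G\sqrt{m/(\gamma\epsilon)}\Big).\tag{3}$$

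If the two norms are smoothed and the tasks take the proximal steps, it is

$$\tilde O\Big(1+\sqrt{\zeta/\gamma}+\rho\sqrt{m/(\gamma\epsilon)}+\lambda\sqrt{d/(\gamma\epsilon)}\Big).\tag{4}$$

The notation $\tilde O$ hides logarithms of the parameters. The dual method of [9] corresponds to Eq. (3). With a constant stepsize, each of its outer iterations is one round, and Theorem 6 of [9] gives $\|\mathbf W^k-\mathbf W^*\|^2=O(mG^2/(\gamma^2k^2))$ plus a smoothing bias.

The following theorem limits every possible improvement.

**Theorem 2** *There are absolute constants $c_0,C_0>0$ with the following property. Let $k,b\ge1$, and suppose that*

$$\rho\le G\sqrt m/8,\qquad d_e\ge C_0\,k^2m(k^2+m)\ln(kmb).\tag{5}$$

*For every $k$-round protocol with $b$-bit messages, there are convex $G$-Lipschitz losses on which its output satisfies, with probability at least $3/4$,*

$$\|\mathbf W-\mathbf W^*\|^2\ge\frac{c_0}{\gamma^2}\max\Big\{\lambda^2d_e\min\Big(\frac{\sqrt m}{k^3},\frac1{k^2}\Big),\ \frac{m\min(\rho,G)^2}{k^2}\Big\}.\tag{6}$$

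*If also $\zeta\ge C_0\gamma k^2$, the right side can be replaced by $c_0mG^2/(\gamma^2k^2)$. The losses can be taken to be $\|\mathbf X_i\boldsymbol w-\boldsymbol y_i\|_\infty$, where all rows of $\mathbf X_i$ have norm at most $G$.*

The first term of Eq. (6) is the main point. The bounds involving $\rho$ and $\zeta$ have the generic orders suggested by [2, 8] and follow from the same construction. Some restriction on $\rho$ is necessary, because $\rho\ge G\sqrt m$ forces $\mathbf W^*=0$.

The construction hides a path in a tree. Let $\mathcal C\subseteq\{0,1\}^n$ be a set of $N$ words that is closed under complementation. A *node* is a sequence of fewer than $L$ words of $\mathcal C$, and a *path* is a sequence of exactly $L$ words.

At each node $v$, draw a pointer $f_v\in\mathcal C$, a common word $\tau_v\in[D]^n$, and private words $\sigma_{1,v},\dots,\sigma_{m,v}\in[D]^n$. All draws are uniform and independent. Task $i$ receives only the tables $A_{i,v}:[n]\times\{0,1\}\to[D]$ defined by

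$$A_{i,v}(t,f_v(t))=\tau_v(t),\qquad A_{i,v}(t,1-f_v(t))=\sigma_{i,v}(t).\tag{7}$$

The *true path* $\pi^*$ follows the pointers from the root, so $\pi^*_h=f_{\pi^*_{<h}}$. The tables of a single task have independent uniform entries and are independent of all pointers.

**Theorem 3** *Let $L\ge k+1$. Suppose that the tasks communicate for $k$ rounds with $b$-bit messages, and that each then guesses $\pi^*_{k+1}$. The expected fraction of correct guesses is at most $1/N+k\sqrt{mb/N}$.*

This is a form of pointer chasing [12], and we prove it by information-theoretic round elimination [14]. The inputs are correlated, so messages that are individually uninformative could be informative together. We exclude this with a strong data processing inequality, a tool familiar from distributed estimation [4].

To obtain Theorem 2, we let the loss of task $i$ pull $\boldsymbol w_i$ toward the convex hull of sparse encodings of its paths. Along the true path, all tasks use the same features. A task that leaves this path must use features of its own. The group lasso charges $\sqrt m$ times more per unit of weight for a private feature than for a feature shared equally by all tasks.

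## 3. Row-Switching Method

We now attain the lower bound. The substitution $\mathbf W=(\lambda/\gamma)\mathbf W'$, followed by division of the objective by $\lambda^2/\gamma$, reduces Eq. (1) to $\lambda=\gamma=1$. It replaces $(G,\rho,\zeta,\epsilon)$ by $(G/\lambda,\rho/\lambda,\zeta/\gamma,\gamma\epsilon/\lambda^2)$. It preserves $d_e$, $K$ and the quantities

$$\kappa=\max\Big\{10\,m^{1/6}K^{1/3},\ \sqrt{\frac{4\zeta}\gamma+\frac{\rho^2m}{\gamma\epsilon}}\Big\},\qquad\Lambda=\ln\frac{\kappa^2dG\sqrt m}{\lambda}.\tag{8}$$

We describe the method in these units and assume $K\ge m$. Put

$$\delta=\kappa^{-2},\qquad\theta=\sqrt m/\kappa\le1/10,\qquad T=\lceil64\kappa\Lambda\rceil,\qquad P=\lceil4\Lambda\rceil.$$

Let $F(\mathbf W)=\sum_i\ell_i(\boldsymbol w_i)+\frac12\|\mathbf W\|^2$. Let $s$ be the temporal penalty plus the Moreau envelope of $\rho\|\cdot\|_*$ with parameter $\epsilon/(\rho^2m)$, where the envelope is omitted if $\rho=0$. Then $s$ is convex and $\kappa^2$-smooth.

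The Euclidean norm has curvature at most $\kappa^2$ outside the ball of radius $\delta$. We therefore label each row *large* or *small* and treat the two kinds differently.

- A large row takes Peaceman–Rachford steps [10] on the convex function $\varphi(\boldsymbol z)=\|\boldsymbol z\|-\theta\min\{\|\boldsymbol z\|,\delta\}$.
- A small row is penalized entrywise by the Huber function $H_\eta$, whose derivative is $x/\eta$ clipped to $[-1,1]$. Its width $\eta$ is updated multiplicatively.

In every round the tasks minimize $F+\Phi$, where

$$\Phi(\mathbf W)=\frac\kappa2\|\mathbf W-\mathbf C\|^2+\sum_{j\text{ large}}\frac\kappa2\|\mathbf W_j-\boldsymbol c_j\|^2+\sum_{j\text{ small}}\sum_{i=1}^mH_{\eta_j}(W_{ji}).\tag{9}$$

This problem separates over the tasks. Below, a bar denotes an average over one phase, and $\boldsymbol z/\|\boldsymbol z\|$ means any unit vector when $\boldsymbol z=0$.

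**Algorithm 1: Row Switching**

1. Set $\mathbf C=0$. Label every row small, with $\eta_j=\delta/d$.
2. For phases $p=1,\dots,P$:
   - Run Algorithm 2 for $T$ rounds. Record $\bar{\mathbf W}^p=\bar{\mathbf W}$.
   - Reset $\mathbf C=\bar{\mathbf W}-\nabla s(\bar{\mathbf S})/\kappa$.
   - If $\boldsymbol v_j\ne0$ in at least $T/2$ rounds, label row $j$ large. Set $\boldsymbol c_j=\bar{\mathbf W}_j-\boldsymbol u_j/\kappa$, where $\boldsymbol u_j$ is the average of these nonzero $\boldsymbol v_j$.
   - Label every other row small, with $\eta_j=\delta/d$.
3. Output $\hat{\mathbf W}=\sum_p\beta_p\bar{\mathbf W}^p$, where $\beta_p=2^p/(2^{P+1}-2)$.

**Algorithm 2: One Round**

1. The tasks compute $\mathbf W=\arg\min(F+\Phi)$ and send it to the coordinator.
2. Set $\mathbf S=\operatorname{prox}_{s/\kappa}(2\mathbf W-\mathbf C)$ and update $\mathbf C\leftarrow\mathbf C+2(\mathbf S-\mathbf W)$.
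3. For each large row:
   - Set $\boldsymbol z_j=\operatorname{prox}_{\varphi/\kappa}(2\mathbf W_j-\boldsymbol c_j)$ and update $\boldsymbol c_j\leftarrow\boldsymbol c_j+2(\boldsymbol z_j-\mathbf W_j)$.
   - Set $\boldsymbol v_j=\boldsymbol z_j/\|\boldsymbol z_j\|$ if $\|\boldsymbol z_j\|\ge\delta$, and $\boldsymbol v_j=0$ otherwise.
4. For each small row:
   - Set $\boldsymbol z_j=\mathbf W_j$ and $r_j=\|(H'_{\eta_j}(W_{ji}))_{i\le m}\|$.
   - Set $\boldsymbol v_j=\boldsymbol z_j/\|\boldsymbol z_j\|$ if $\eta_j\ge4\delta$, and $\boldsymbol v_j=0$ otherwise.
   - Update $\eta_j\leftarrow\eta_j\exp\big((r_j-1+\theta\,\mathbb 1[\boldsymbol v_j=0])/(4\sqrt m)\big)$.

The closest precedent for step 4 is the method of Chin, Mądry, Miller and Peng [5]. They reweight a sum of $d$ Euclidean norms multiplicatively, analyze the weights with a relative entropy potential, and reach relative error $\epsilon$ in $\tilde O(d^{1/3}\epsilon^{-8/3})$ quadratic solves. We use the same kind of potential. The additional device here is the perturbation $\theta$. It makes each row certify either a good dual direction or a small optimal norm, so that the next phase can choose the right step for that row.

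**Theorem 4** *Let the losses be convex and $G$-Lipschitz, and let $K\ge m$. Algorithm 1 uses $O(\kappa\Lambda^2)$ rounds and returns $\hat{\mathbf W}$ with $\mathcal J(\hat{\mathbf W})-\mathcal J(\mathbf W^*)\le\epsilon$. Messages of $O(d\Lambda)$ bits suffice.*

For $\rho=\zeta=0$, the error after $k$ rounds is therefore $\tilde O(\sqrt m\min\{\lambda^2d,mG^2\}/(\gamma k^3))$ once $k$ exceeds $\sqrt m$ by a polylogarithmic factor. This improves the $k^{-2}$ rate of [9], including for $p=2$. The price is a local convex minimization in every round.

Combining the bounds gives the complexity of the whole objective.

**Theorem 5** *Define*

$$k_\epsilon=\min\Big\{G\sqrt{\frac m{\gamma\epsilon}},\ \ \sqrt{\frac\zeta\gamma}+\rho\sqrt{\frac m{\gamma\epsilon}}+\min\big\{m^{1/6}K^{1/3},K^{1/2}\big\}\Big\}.\tag{10}$$

*For convex $G$-Lipschitz losses, a deterministic protocol with $\tilde O(d)$-bit messages reaches objective error $\epsilon$ in $\tilde O(1+k_\epsilon)$ rounds. Conversely, there is an absolute constant $c_1>0$ such that, if $1\le k\le c_1k_\epsilon$ and Eq. (5) holds, every $k$-round protocol with $b$-bit messages has error above $\epsilon$ on some such instance with probability at least $3/4$.*

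For fixed $\rho>0$, the nuclear norm term eventually dominates as $\epsilon\to0$. Even then, Theorem 4 removes $\lambda\sqrt d$ from the leading term of Eq. (4).

Aguirre and Ostrovskii [1] recently showed that first-order methods cannot accelerate entropy-smooth minimization. That obstruction is similar in spirit to the one at our small rows, where we take unaccelerated entropy steps. Their bound concerns a gradient oracle and does not cover protocols in which each task knows its entire loss.

## 4. Conclusion

For convex Lipschitz losses under Eq. (5), the group lasso costs $\min\{m^{1/6}K^{1/3},K^{1/2}\}$ rounds up to logarithms. The rate of smoothing can be improved when $m\ll K$, and it is optimal up to logarithms when $m\ge K$. Our upper bound covers the $\ell_2$ regression loss, but our lower bound does not. That loss is described by $O(d^2)$ numbers, so a lower bound for it would have to restrict the message length much more tightly. Its complexity with $\tilde O(d)$-bit messages is not settled here.

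## Appendix A. Proof of Theorem 2

**Parameters.** Set

$$L=2(k+1),\quad D=\lceil128L\sqrt m\rceil+16m,\quad N=1024k^2mb,\quad n=\Big\lfloor\frac{d_e}{32LD}\Big\rfloor.$$

If $C_0$ is large enough, Eq. (5) gives $n\ge6DL\ln N$.

Choose $\mathcal C$ closed under complementation, with $N$ words at pairwise Hamming distance at least $n/4$. Complementary pairs can be chosen greedily, because a ball of radius $n/4$ contains at most $2^ne^{-n/8}$ words and $N\le e^{n/8}$. Draw the tables of Eq. (7).

We use one row of $\mathbf W$ indexed by $0$, with unit vector $\boldsymbol e_0$, and rows indexed by $[L]\times[n]\times[D]$. These are at most $d_e/16$ rows in total. Let $\mathbf 1'\in\mathbb R^d$ be their indicator, and let $\mathbf 1\in\mathbb R^m$ be the all-ones vector.

For a path $\pi$, let $\boldsymbol x_i(\pi)$ be the unit vector with entries $1/\sqrt{Ln}$ in the rows

$$\big(h,\ t,\ A_{i,\pi_{<h}}(t,\pi_h(t))\big),\qquad h\in[L],\ t\in[n].$$

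Let $\mathcal P_i=\operatorname{conv}\{\boldsymbol x_i(\pi):\pi\in\mathcal C^L\}$. This polytope depends only on the tables of task $i$. The vector $\boldsymbol x^\circ=\boldsymbol x_i(\pi^*)$ is the same for every $i$.

**A good event.** Write $\tau^h,\sigma_i^h$ for the words at the node $\pi^*_{<h}$. Call $(h,t,i)$ *clean* if $\sigma_i^h(t)$ differs from $\tau^h(t)$ and from every $\sigma_{i'}^h(t)$ with $i'\ne i$. Let $\mathcal E$ be the event that both of the following hold.

1. For all $h,i$, at most $n/8$ values of $t$ are not clean.
2. For all $h,i$, all nodes $v\ne\pi^*_{<h}$ of length $h-1$, and all $c\in\mathcal C$, the word $t\mapsto A_{i,v}(t,c(t))$ agrees with each of $\tau^h,\sigma_1^h,\dots,\sigma_m^h$ in at most $2n/D$ positions.

Condition on the pointers. A position is not clean with probability at most $m/D\le1/16$, independently over $t$. By Hoeffding's inequality, each condition in item 1 fails with probability at most $e^{-n/128}$. By Chernoff's inequality, each condition in item 2 fails with probability at most $e^{-n/(3D)}$. Both bounds are at most $N^{-2L}$, and there are at most $3Lm^2N^L$ conditions. Hence $\Pr(\mathcal E)\ge11/12$.

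Let $\boldsymbol q_i$ have entries $1/\sqrt{Ln}$ in the rows $(h,t,\sigma_i^h(t))$ with $(h,t,i)$ clean, and zeros elsewhere. These vectors have disjoint supports and norm at most one. Thus $\mathbf Q=[\boldsymbol q_1,\dots,\boldsymbol q_m]$ has spectral norm at most one. Also $\mathbf Q^T\boldsymbol x^\circ=\mathbf Q^T\boldsymbol e_0=0$.

Assume $\mathcal E$, and let $\pi$ first differ from $\pi^*$ in layer $h$. In that layer, $\boldsymbol x_i(\pi)$ selects $\sigma_i^h(t)$ in at least $n/4$ positions, of which at least $n/8$ are clean. In layers up to $h$, it selects no clean symbol of another task. Item 2 controls all later layers.

Therefore, if $\boldsymbol x_i\in\mathcal P_i$ is a convex combination with total weight $\mu_i$ on paths other than $\pi^*$, then

$$\langle\boldsymbol q_i,\boldsymbol x_i\rangle\ge\frac{\mu_i}{8L},\qquad0\le\langle\boldsymbol q_{i'},\boldsymbol x_i\rangle\le\frac{2\mu_i}D\le\frac{\mu_i}{64L\sqrt m}\quad(i'\ne i).\tag{11}$$

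**Three certificates.** Let $\Delta$ be the Laplacian of the path graph on the $m$ tasks. Choose one of the following cases, according to the bound being proved.

| Case | $g$ | $\mathbf M$ |
|---|---|---|
| group lasso | $\lambda\sqrt{Ln}$ | $\mathbf I-\mathbf 1\mathbf 1^T/\sqrt m$ |
| nuclear norm, if $\rho>0$ | $\min\{\rho,G/4\}$ | $\mathbf I-\mathbf 1\mathbf 1^T/m$ |
| temporal, if $\zeta\ge2^{20}\gamma L^2$ | $G/4$ | $\Delta/2$ |

In every case $g\le G/4$. In the first case this follows from $\lambda^2Ln\le mG^2/(32D)$.

The diagonal entries of $\mathbf M$ are at least $1/4$. In each column, the off-diagonal entries have absolute sum at most $\sqrt m$, and the whole column has norm at most $2$. So the columns of $\mathbf{QM}$ have norm at most $2$. For $\mathbf X=[\boldsymbol x_1,\dots,\boldsymbol x_m]$, Eq. (11) gives

$$\langle\mathbf{QM},\mathbf X\rangle\ge\frac1{64L}\sum_i\mu_i.\tag{12}$$

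Set

$$a=\frac g{2^{11}\gamma L},\qquad\alpha=\frac\rho{\gamma\sqrt m},\qquad\boldsymbol p=\frac{\lambda\mathbf 1'+2\rho\boldsymbol e_0}{\sqrt m}.$$

We claim that, for every $\mathbf W$,

$$\mathcal R(\mathbf W)+\frac{\gamma m\alpha^2}2\ge\langle\boldsymbol p\mathbf 1^T+g\mathbf{QM},\mathbf W\rangle-\gamma ma^2.\tag{13}$$

Start from the nonnegativity of the temporal penalty and the three inequalities

$$\lambda\|\mathbf W\|_{2,1}\ge\Big\langle\frac{\lambda\mathbf 1'\mathbf 1^T}{\sqrt m},\mathbf W\Big\rangle,\quad\rho\|\mathbf W\|_*\ge\Big\langle\frac{\rho\boldsymbol e_0\mathbf 1^T}{\sqrt m},\mathbf W\Big\rangle,\quad\frac\gamma2\|\mathbf W\|^2\ge\gamma\alpha\langle\boldsymbol e_0\mathbf 1^T,\mathbf W\rangle-\frac{\gamma m\alpha^2}2.\tag{14}$$

In each case, one of these four bounds can absorb $g\mathbf{QM}$.

- *Group lasso.* Adding $g\mathbf{QM}$ to $\lambda\mathbf 1'\mathbf 1^T/\sqrt m$ turns each row in the support of $\boldsymbol q_i$ into $\lambda$ times the $i$-th coordinate vector. All row norms remain at most $\lambda$.
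- *Nuclear norm.* The matrices $g\mathbf{QM}$ and $\rho\boldsymbol e_0\mathbf 1^T/\sqrt m$ have orthogonal row spaces and orthogonal column spaces. Their sum has spectral norm at most $\rho$.
- *Temporal.* Completing the square and using $\langle\mathbf Q\Delta,\mathbf Q\rangle\le2m$ gives $\frac\zeta2\langle\mathbf W\Delta,\mathbf W\rangle\ge g\langle\mathbf{QM},\mathbf W\rangle-mg^2/(4\zeta)$. The assumption on $\zeta$ gives $mg^2/(4\zeta)\le\gamma ma^2$.

This proves Eq. (13).

**The losses and their minimizer.** Define

$$\ell_i(\boldsymbol w)=2g\operatorname{dist}(\boldsymbol w,\ \alpha\boldsymbol e_0+a\mathcal P_i)-\langle\boldsymbol p,\boldsymbol w\rangle.$$

Since $\|\boldsymbol p\|\le\lambda\sqrt{d_e/(16m)}+2\rho/\sqrt m\le G/2$, this convex function is $G$-Lipschitz.

For any $\mathbf W$, project column $i$ onto $\alpha\boldsymbol e_0+a\mathcal P_i$, and write the resulting matrix as $\alpha\boldsymbol e_0\mathbf 1^T+a\mathbf X(\mathbf W)$. The columns of $g\mathbf{QM}$ have norm at most $2g$, so the distance terms pay for this projection. Eq. (13) thus yields

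$$\mathcal J(\mathbf W)+\frac{\gamma m\alpha^2}2\ge ga\langle\mathbf{QM},\mathbf X(\mathbf W)\rangle-\gamma ma^2.\tag{15}$$

Now consider $\mathbf W^\circ=(\alpha\boldsymbol e_0+a\boldsymbol x^\circ)\mathbf 1^T$. Its distance terms and its temporal penalty vanish. The slacks in the three inequalities of Eq. (14) are, respectively,

$$0,\qquad\rho\sqrt m\big(\sqrt{\alpha^2+a^2}-\alpha\big)\le\frac{\gamma ma^2}2,\qquad\frac{\gamma ma^2}2.$$

Hence $\mathcal J(\mathbf W^\circ)+\gamma m\alpha^2/2\le\gamma ma^2$. As $\mathcal J(\mathbf W^*)\le\mathcal J(\mathbf W^\circ)$, Eqs. (12) and (15) show that, on $\mathcal E$, the weights of $\mathbf X(\mathbf W^*)$ satisfy

$$\frac1m\sum_i\mu_i\le\frac{128\gamma La}g=\frac1{16}.\tag{16}$$

**The output of the protocol.** Let $\mathbf W$ be the output. Task $i$ can write its column of $\mathbf X(\mathbf W)$ as a convex combination of paths, sample a path from that combination, and guess its $(k+1)$-st word. Let $\psi_i$ be the weight of the paths that give a correct guess.

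Theorem 3 gives $\mathbb E\,\frac1m\sum_i\psi_i\le1/N+1/32\le1/16$. By Markov's inequality, $\frac1m\sum_i\psi_i\le3/8$ with probability at least $5/6$. This event and $\mathcal E$ hold together with probability at least $3/4$. Assume both.

Let $\boldsymbol z$ be the restriction of $\boldsymbol x^\circ$ to the layers $h>k+1$, so that $\|\boldsymbol z\|^2=\langle\boldsymbol z,\boldsymbol x^\circ\rangle=1/2$. Every path satisfies $0\le\langle\boldsymbol z,\boldsymbol x_i(\pi)\rangle\le1/2$. If $\pi_{k+1}\ne\pi^*_{k+1}$, item 2 improves the upper bound to $1/D\le1/32$. Together with Eq. (16), this gives

$$\frac1m\langle\boldsymbol z\mathbf 1^T,\mathbf X(\mathbf W^*)-\mathbf X(\mathbf W)\rangle\ge\frac{15}{32}-\frac3{16}-\frac1{32}=\frac14.$$

By Cauchy–Schwarz and the nonexpansiveness of projections,

$$\|\mathbf W-\mathbf W^*\|^2\ge\frac{ma^2}8=\frac{mg^2}{2^{25}\gamma^2L^2}.\tag{17}$$

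In the group lasso case, $g^2\ge\lambda^2d_e/(64D)$ and $D=O(k\sqrt m+m)$. This gives the first term of Eq. (6). The other two cases give the other two bounds. By averaging, some fixed choice of tables satisfies Eq. (17) with probability at least $3/4$ over the randomness of the protocol.

**Regression form.** For any convex $G$-Lipschitz losses, pairing the optimality condition with $\mathbf W^*$ gives $\|\mathbf W^*\|\le G\sqrt m/\gamma$. On the ball of this radius, approximate $\ell_i$ from below within $\xi>0$ by the maximum of finitely many supporting affine functions. Their slopes have norm at most $G$. Add a common constant that makes them all positive on the ball. Their maximum then equals $\|\mathbf X_i\boldsymbol w-\boldsymbol y_i\|_\infty$ on the ball, where the rows of $\mathbf X_i$ are the slopes.

These data still depend only on the tables of task $i$. So Eq. (17) holds for a protocol that receives them, with $\mathbf W^*$ the original minimizer. By strong convexity, the new minimizer is within $\sqrt{m\xi/\gamma}$ of the original one. Taking $\xi$ small costs at most a factor of two in $c_0$. ∎

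## Appendix B. Proof of Theorem 3

We may assume that all messages are broadcast, since the tasks can then simulate the coordinator. We use induction on $k$. For $k=0$, each task's input is independent of the root pointer, so its guess is correct with probability $1/N$.

Let $k\ge1$, and fix the random choices of the protocol in the best way. For $c\in\mathcal C$, let $Y_c$ consist of all pointers and common words in the subtree rooted at $c$. Let $T_{i,c}$ consist of the tables of task $i$ in that subtree. Write $Y=(Y_c)_c$ and $T_i=(T_{i,c})_c$. The subscript $-c$ omits subtree $c$. Entropy $\mathsf H$ and mutual information $\mathsf I$ are in nats.

**One message.** We first show that every $b$-bit function $M$ of $T_i$ satisfies

$$\sum_{c\in\mathcal C}\mathsf I(M;T_{i,c}\mid Y_{-c})\le2b.\tag{18}$$

Fix $c$. The pointers in subtree $c$ select half of the entries of $T_{i,c}$, and $Y_c$ consists of these pointers and the selected entries. The pointers are independent of $(T_i,Y_{-c})$.

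For a fixed selection, the two halves are independent given $Y_{-c}$. Their conditional mutual informations with $M$ therefore sum to at most $\mathsf I(M;T_{i,c}\mid Y_{-c})$. Complementing all pointers exchanges the two halves and preserves the distribution of the pointers. Averaging gives

$$\mathsf I(M;Y_c\mid Y_{-c})\le\tfrac12\,\mathsf I(M;T_{i,c}\mid Y_{-c}).$$

Given $(T_{i,c},Y_{-c})$, the message is independent of $Y_c$. The chain rule thus gives

$$\mathsf I(M;T_{i,c}\mid Y_{-c})=\mathsf I(M;Y_c\mid Y_{-c})+\mathsf I(M;T_{i,c}\mid Y).$$

Hence $\mathsf I(M;T_{i,c}\mid Y_{-c})\le2\,\mathsf I(M;T_{i,c}\mid Y)$. Given $Y$, the $T_{i,c}$ are independent over $c$, so $\sum_c\mathsf I(M;T_{i,c}\mid Y)\le\mathsf H(M)\le b$. This proves Eq. (18).

**The first round.** Let $f$ be the root pointer and let $\mathcal M=(M_1,\dots,M_m)$ be the first-round messages. Let $Z$ consist of all variables at the root together with $Y_{-f}$. Let $\mathcal I=(Y_f,T_{1,f},\dots,T_{m,f})$. Then $\mathcal I$ is independent of $Z$ and is distributed as an instance of depth $L-1$.

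Given $(Z,\mathcal I)$, the remaining inputs $T_{i,-f}$ are independent over $i$, with laws that depend only on $Z$. Consequently,

$$\mathsf I(\mathcal M;\mathcal I\mid Z)\le\sum_i\big[\mathsf H(M_i\mid Z)-\mathsf H(M_i\mid Z,T_{i,f})\big]=\sum_i\mathsf I(M_i;T_{i,f}\mid Z).$$

Once the root table of task $i$ is fixed, $M_i$ is a function of $T_i$, and $f$ is still uniform. The subtrees are independent of all variables at the root. By Eq. (18), each summand is therefore at most $2b/N$.

Pinsker's inequality now shows that the law of $(Z,\mathcal M,\mathcal I)$ is within total variation distance $\sqrt{mb/N}$ of the product of the laws of $(Z,\mathcal M)$ and $\mathcal I$.

**Removing the round.** Given an instance of depth $L-1$, the tasks draw $(Z,\mathcal M)$ from shared randomness and place the instance in subtree $f$. Task $i$ draws $T_{i,-f}$ from its conditional law given $(Z,T_{i,f},M_i)$, choosing arbitrarily if that condition has probability zero. The tasks then run rounds $2,\dots,k$.

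In the original experiment, fixing $\mathcal M$ imposes a separate condition on each $T_{i,-f}$. Given $(Z,\mathcal M,\mathcal I)$, these inputs are thus independent and have exactly the laws just used. So the expected fraction of correct guesses changes by at most $\sqrt{mb/N}$. The target $\pi^*_{k+1}$ is the $k$-th word of the true path of $\mathcal I$, and the induction hypothesis completes the proof. ∎

## Appendix C. Proof of Theorem 4

We work with $\lambda=\gamma=1$. Put $R=G\sqrt m\ge1$ and $\epsilon_0=\theta\delta d_e$. Then $\Lambda=\ln(\kappa^2dR)\ge1$ and $\kappa^{-3}\le\epsilon_0\le\epsilon/1000$.

Let $\tilde{\mathcal J}=F+s+\|\cdot\|_{2,1}$. Since $\rho\|\cdot\|_*$ is $\rho\sqrt m$-Lipschitz, we have $\tilde{\mathcal J}\le\mathcal J\le\tilde{\mathcal J}+\epsilon/2$. It suffices to minimize $\tilde{\mathcal J}$ within $\epsilon/2$. In this appendix, $\mathbf W^*$ denotes the minimizer of $\tilde{\mathcal J}$.

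**Optimality conditions.** Let $\mathbf V^*=\nabla s(\mathbf W^*)$, and choose $\mathbf U^*\in\partial\|\mathbf W^*\|_{2,1}$ with $-\mathbf U^*-\mathbf V^*\in\partial F(\mathbf W^*)$. Write $\omega_j=\|\mathbf W_j^*\|=\langle\mathbf U_j^*,\mathbf W_j^*\rangle$, and define

$$\begin{aligned}D_F(\mathbf W)&=F(\mathbf W)-F(\mathbf W^*)+\langle\mathbf U^*+\mathbf V^*,\mathbf W-\mathbf W^*\rangle\ \ge\tfrac12\|\mathbf W-\mathbf W^*\|^2,\\D_s(\mathbf W)&=s(\mathbf W)-s(\mathbf W^*)-\langle\mathbf V^*,\mathbf W-\mathbf W^*\rangle\ \ge\tfrac\delta2\|\nabla s(\mathbf W)-\mathbf V^*\|^2,\\e_j(\boldsymbol z)&=\|\boldsymbol z\|-\langle\mathbf U_j^*,\boldsymbol z\rangle\ \ge0.\end{aligned}\tag{19}$$

These functions are convex, each $e_j$ is sublinear, and

$$\tilde{\mathcal J}(\mathbf W)-\tilde{\mathcal J}(\mathbf W^*)=D_F(\mathbf W)+D_s(\mathbf W)+\sum_je_j(\mathbf W_j).\tag{20}$$

Both parts of $\nabla s(\mathbf W)$ equal $\mathbf W$ times a positive semidefinite matrix. For the envelope, this follows from the singular value thresholding formula. Since $\mathbf U_j^*=\mathbf W_j^*/\omega_j$ on nonzero rows, the matrices $\mathbf U^*,\mathbf V^*,\mathbf W^*$ have pairwise nonnegative inner products. Their sum is the negative of a subgradient of the total loss, so it has norm at most $R$. Hence each of the three has norm at most $R$. In particular,

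$$\mathcal A=\{j:\|\mathbf U_j^*\|>1/2\}\quad\text{satisfies}\quad|\mathcal A|\le\min\{d,4R^2\}\le4d_e.$$

**The potential.** Let $\Psi=\Psi_0+\sum_j\Psi_j$, where $\Psi_0=\frac\kappa4\|\mathbf C-\mathbf W^*+\mathbf V^*/\kappa\|^2$ and

$$\Psi_j=\begin{cases}\frac\kappa4\|\boldsymbol c_j-\mathbf W_j^*+\mathbf U_j^*/\kappa\|^2,&j\text{ large},\\[2pt]4\sqrt m\,\big(\omega_j\ln(\omega_j/\eta_j)-\omega_j+\eta_j\big),&j\text{ small}.\end{cases}$$

All terms are nonnegative, with the convention $0\ln0=0$. A superscript $+$ denotes a value after one round. Put $\chi_j=\mathbb 1[\boldsymbol v_j=0]$ and

$$q_j=e_j(\boldsymbol z_j-\delta\boldsymbol v_j)+\delta e_j(\boldsymbol v_j)+\theta\omega_j\chi_j.$$

Let $\boldsymbol g_j$ be the gradient at $\mathbf W_j$ of the term for row $j$ in the two sums of Eq. (9). We claim that, whatever matrix $\mathbf W$ the coordinator receives,

$$\langle\boldsymbol g_j-\mathbf U_j^*,\mathbf W_j-\mathbf W_j^*\rangle\ge\Psi_j^+-\Psi_j+\tfrac12q_j-6\theta\delta\,\mathbb 1[j\in\mathcal A].\tag{21}$$

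*Large rows.* Let $\boldsymbol y=\kappa(2\mathbf W_j-\boldsymbol c_j-\boldsymbol z_j)\in\partial\varphi(\boldsymbol z_j)$. Then

$$\mathbf W_j-\boldsymbol g_j/\kappa=\boldsymbol c_j,\qquad\mathbf W_j+\boldsymbol g_j/\kappa=\boldsymbol z_j+\boldsymbol y/\kappa,\qquad\boldsymbol z_j-\boldsymbol y/\kappa=\boldsymbol c_j^+.$$

Applying the identity $\langle\boldsymbol a,\boldsymbol b\rangle=\frac\kappa4(\|\boldsymbol a+\boldsymbol b/\kappa\|^2-\|\boldsymbol a-\boldsymbol b/\kappa\|^2)$ twice gives

$$\langle\boldsymbol g_j-\mathbf U_j^*,\mathbf W_j-\mathbf W_j^*\rangle=\Psi_j^+-\Psi_j+\langle\boldsymbol y-\mathbf U_j^*,\boldsymbol z_j-\mathbf W_j^*\rangle.\tag{22}$$

We have $\langle\boldsymbol y,\boldsymbol z_j\rangle\ge\varphi(\boldsymbol z_j)$, $\|\boldsymbol y\|\le1-\theta\chi_j$, and $q_j=e_j(\boldsymbol z_j)+\theta\omega_j\chi_j$. So the last inner product is at least $q_j-\theta\min\{\|\boldsymbol z_j\|,\delta\}$. This proves Eq. (21) for $j\in\mathcal A$. For $j\notin\mathcal A$, use $\theta\|\boldsymbol z_j\|\le2\theta e_j(\boldsymbol z_j)\le q_j/2$.

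*Small rows.* Drop the index $j$ from $\eta,r,\omega,\chi$. Clipping gives $r=\|\boldsymbol g_j\|\le\sqrt m$ and $\|\mathbf W_j\|\ge\eta r$. It also gives

$$\langle\boldsymbol g_j,\mathbf W_j\rangle=\eta r^2+\|\mathbf W_j-\eta\boldsymbol g_j\|_1\ge\|\mathbf W_j\|+\eta r(r-1).$$

Since $\langle\boldsymbol g_j,\mathbf W_j^*\rangle\le r\omega$, the left side of Eq. (21) is at least

$$e_j(\mathbf W_j)+(\eta-\omega)(r-1)+\eta(r-1)^2.$$

Put $\xi=r-1+\theta\chi$, so that $|\xi|\le\sqrt m$. The bound $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$\Psi_j^+-\Psi_j\le(\eta-\omega)\xi+\frac{\eta\xi^2}4\le(\eta-\omega)(r-1)+\frac{\eta(r-1)^2}2-\theta\omega\chi+\frac32\theta\eta\chi.$$

With $Q=e_j(\mathbf W_j)+\eta(r-1)^2/2$, the left side of Eq. (21) is therefore at least

$$\Psi_j^+-\Psi_j+Q+\theta\omega\chi-\tfrac32\theta\eta\chi.$$

Next we check that $q_j\le Q+\theta\omega\chi$. This is immediate if $\chi=1$. If $\chi=0$, then $q_j=e_j(\mathbf W_j)+2(\delta-\|\mathbf W_j\|)_+$. In that case $\eta\ge4\delta$, so $\eta(r-1)^2/2\ge\eta/2-\eta r\ge2\delta-\|\mathbf W_j\|$, as required.

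Finally, $\frac32\theta\eta\chi\le6\theta\delta$ always holds, which settles $j\in\mathcal A$. For $j\notin\mathcal A$ we have $Q\ge\eta r/2+\eta(r-1)^2/2\ge3\eta/8$, and hence $\frac32\theta\eta\le Q/2$. This completes the proof of Eq. (21).

**One round.** The computation behind Eq. (22), applied to $s$, gives

$$\langle\kappa(\mathbf W-\mathbf C)-\mathbf V^*,\mathbf W-\mathbf W^*\rangle=\Psi_0^+-\Psi_0+\langle\nabla s(\mathbf S)-\mathbf V^*,\mathbf S-\mathbf W^*\rangle\ge\Psi_0^+-\Psi_0+D_s(\mathbf S).$$

The only property of $\mathbf W$ that we need is

$$F(\mathbf W)-F(\mathbf W^*)+\langle\nabla\Phi(\mathbf W),\mathbf W-\mathbf W^*\rangle\le\epsilon_0.\tag{23}$$

For the exact minimizer the left side is nonpositive, because $-\nabla\Phi(\mathbf W)\in\partial F(\mathbf W)$. The slack $\epsilon_0$ is reserved for rounding.

The left side of Eq. (23) equals $D_F(\mathbf W)+\langle\nabla\Phi(\mathbf W)-\mathbf U^*-\mathbf V^*,\mathbf W-\mathbf W^*\rangle$. Summing Eq. (21) over the rows and using $|\mathcal A|\le4d_e$, we obtain

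$$D_F(\mathbf W)+D_s(\mathbf S)+\tfrac12\sum_jq_j+\Psi^+-\Psi\le25\epsilon_0.\tag{24}$$

**Restarting.** Let $E_p$ be the average of $D_F(\mathbf W)+D_s(\mathbf S)+\sum_jq_j$ over phase $p$. We bound the potential after the reset that follows this phase.

By Eq. (19) and convexity, $\Psi_0\le\kappa\big(\overline{D_F(\mathbf W)}+\overline{D_s(\mathbf S)}\big)$.

If row $j$ is labeled large, then $\delta\|\boldsymbol u_j-\mathbf U_j^*\|^2\le2\delta(1-\langle\mathbf U_j^*,\boldsymbol u_j\rangle)\le4\bar q_j$. Hence $\Psi_j\le\frac\kappa2\|\bar{\mathbf W}_j-\mathbf W_j^*\|^2+2\kappa\bar q_j$.

If row $j$ is labeled small, then $\theta\omega_j\le2\bar q_j$. Since $\omega_j\le R$ and $\sqrt m=\kappa\theta$, we get $\Psi_j\le4\kappa\theta(\omega_j\Lambda+\delta/d)\le8\kappa\Lambda\bar q_j+4\kappa\epsilon_0/d$.

Adding these bounds shows that phase $p+1$ starts with

$$\Psi\le8\kappa\Lambda E_p+4\kappa\epsilon_0.\tag{25}$$

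The first phase starts with $\Psi\le\kappa R^2+4\kappa\Lambda\sqrt dR+4\kappa\epsilon_0$. So Eq. (25) also holds for $p=0$ if we set $E_0=dR^2$.

Put $B_p=4^{-p}dR^2+68\epsilon_0$, and suppose that $E_{p-1}\le B_{p-1}$. Since $T\ge64\kappa\Lambda$, the potential at the start of phase $p$ satisfies

$$\Psi+25T\epsilon_0\le T\big(B_{p-1}/8+(25+\tfrac1{16})\epsilon_0\big)\le TB_p/2.$$

Summing Eq. (24) over the phase, and over its initial segments, proves by induction that

$$E_p\le B_p,\qquad\Psi\le TB_p/2\ \text{ throughout phase }p.\tag{26}$$

**The output.** Let $\boldsymbol\Delta_j^p=\bar{\mathbf W}_j^p-\bar{\boldsymbol z}_j^p$. This vector is zero for small rows. For large rows it equals $(\boldsymbol c_j^{\rm start}-\boldsymbol c_j^{\rm end})/(2T)$, where the end value is taken before the reset. The same telescoping applies to $\bar{\mathbf W}^p-\bar{\mathbf S}^p$. By Eq. (26),

$$\|\bar{\mathbf W}^p-\bar{\mathbf S}^p\|^2+\sum_j\|\boldsymbol\Delta_j^p\|^2\le\frac{2(\Psi^{\rm start}+\Psi^{\rm end})}{\kappa T^2}\le\frac{\delta B_p}{32}.\tag{27}$$

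Smoothness of $s$, Eq. (19) and Young's inequality give

$$D_s(\bar{\mathbf W}^p)\le2D_s(\bar{\mathbf S}^p)+\|\bar{\mathbf W}^p-\bar{\mathbf S}^p\|^2/\delta.\tag{28}$$

The analogue for a row is that, for $a>0$ and $\|\boldsymbol u\|\le1$,

$$e_j(a\boldsymbol u+\boldsymbol x)\le2a(1-\langle\mathbf U_j^*,\boldsymbol u\rangle)+\|\boldsymbol x\|^2/a.\tag{29}$$

To see this, combine $\|a\boldsymbol u+\boldsymbol x\|\le a+\langle\boldsymbol u,\boldsymbol x\rangle+\|\boldsymbol x\|^2/(2a)$ with $\langle\boldsymbol u-\mathbf U_j^*,\boldsymbol x\rangle\le a(1-\langle\mathbf U_j^*,\boldsymbol u\rangle)+\|\boldsymbol x\|^2/(2a)$.

We pair the residual of each phase with the preceding phase. We have $\boldsymbol\Delta_j^1=0$ and $\beta_{p+1}=2\beta_p$. With $\boldsymbol\Delta_j^{P+1}=0$, it follows that

$$\hat{\mathbf W}_j=\sum_p\beta_p\big[(\bar{\boldsymbol z}_j^p-\delta\bar{\boldsymbol v}_j^p)+(\delta\bar{\boldsymbol v}_j^p+2\boldsymbol\Delta_j^{p+1})\big].$$

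If $\boldsymbol\Delta_j^{p+1}\ne0$, then row $j$ was labeled large after phase $p$. In that case $\delta\bar{\boldsymbol v}_j^p=a\boldsymbol u_j$ with $a\ge\delta/2$, and $a(1-\langle\mathbf U_j^*,\boldsymbol u_j\rangle)$ is the average of $\delta e_j(\boldsymbol v_j)$ over phase $p$. Sublinearity and Eq. (29) therefore give

$$e_j(\hat{\mathbf W}_j)\le\sum_p\beta_p\big(2\bar q_j^p+8\|\boldsymbol\Delta_j^{p+1}\|^2/\delta\big).$$

Insert this bound and Eqs. (26)–(28) into Eq. (20). Using convexity, $\beta_p\le2^{p-P}$ and $2^P\ge\kappa^3dR^2$, we conclude that

$$\tilde{\mathcal J}(\hat{\mathbf W})-\tilde{\mathcal J}(\mathbf W^*)\le\sum_p\beta_p\Big(2E_p+\frac{B_p}{32}+\frac{B_{p+1}}4\Big)\le3\cdot2^{-P}dR^2+204\epsilon_0\le207\epsilon_0\le\frac\epsilon2.$$

The number of rounds is $PT=O(\kappa\Lambda^2)$.

**Rounding.** Let $\mathbf W'$ be the exact minimizer in step 1 of Algorithm 2. The matrix $\mathbf W'+\nabla\Phi(\mathbf W')$ is the negative of a subgradient of the total loss, so its norm is at most $R$. Let the tasks send its columns with total rounding error at most $\tau$. The coordinator defines $\mathbf W$ by setting $\mathbf W+\nabla\Phi(\mathbf W)$ equal to the received matrix.

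By monotonicity of $\nabla\Phi$, both $\|\mathbf W-\mathbf W'\|$ and $\|\nabla\Phi(\mathbf W)-\nabla\Phi(\mathbf W')\|$ are at most $\tau$. The left side of Eq. (23) is therefore at most $3\tau(R+\|\mathbf W'\|+\tau)$. Strong convexity of $F+\Phi$ gives

$$\|\mathbf W'-\mathbf W^*\|\le\|\nabla\Phi(\mathbf W^*)-\mathbf U^*-\mathbf V^*\|\le3\sqrt{\kappa\Psi}+2\sqrt{md}.$$

If Eq. (23) has held in all earlier rounds, then $\Psi\le TB_0$. Also $m\le\kappa^2$ and $\epsilon_0\ge\kappa^{-3}$. A precision $\tau$ that is inverse polynomial in $\kappa dR$ thus preserves Eq. (23) in every round. This takes $O(\Lambda)$ bits per entry. ∎

## Appendix D. Proof of Theorem 5

**Upper bound.** Eq. (3) attains the first entry of the outer minimum in Eq. (10). For the second entry there are three cases.

- If $K\ge m$, Theorem 4 attains it.
- If $K<m$ and $d_e=d$, Eq. (4) attains it.
- If $K<m$ and $d_e<d$, then $K^{1/2}=G\sqrt{m/(\gamma\epsilon)}$, so the first entry is already the minimum.

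**Lower bound.** Suppose that $k\le c_1k_\epsilon$. Then $k\le c_1G\sqrt{m/(\gamma\epsilon)}$, and at least one of the following holds:

$$k\le3c_1\min\{m^{1/6}K^{1/3},K^{1/2}\},\qquad k\le3c_1\min(\rho,G)\sqrt{\frac m{\gamma\epsilon}},\qquad k\le3c_1\sqrt{\frac\zeta\gamma}.$$

In the first two cases, apply the corresponding term of Eq. (6). In the third case, $\zeta\ge C_0\gamma k^2$ when $c_1$ is small, so the temporal bound of Theorem 2 applies.

For a sufficiently small absolute constant $c_1$, each case gives $\|\mathbf W-\mathbf W^*\|^2>2\epsilon/\gamma$ with probability at least $3/4$. Strong convexity then gives $\mathcal J(\mathbf W)-\mathcal J(\mathbf W^*)>\epsilon$. ∎
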